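# How Many Header Bits Does It Take to Hide a Rumor Source?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive diffusion hides the author of a message among exponentially many recipients, but its distributed implementation attaches a counter to every copy of the message. We ask how much of this control information is necessary. We consider protocols on the $d$-regular tree in which each node forwards once, guided by private randomness and by a header that takes one of $m$ values. The adversary sees the infected set at time $T$. For $4\le m\le T$, we show that the smallest achievable probability of detection is $\exp(-\Theta(m\log(dT/m)))$. Hiding among exponentially many nodes therefore takes $\log_2T-O(1)$ header bits, so the counter is optimal up to an additive constant. For protocols that stay fixed as $T$ grows, we find a quadratic barrier. Whatever the finite alphabet, if the delays have a finite logarithmic moment, the adversary can list $O(T^2)$ nodes that contain the source with probability bounded away from zero. A single header bit hides the source among $T^{2-\epsilon}$ nodes. With no header, the optimal exponent is $1$.

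## I. Introduction

A message that spreads by diffusion gives away its author. On a regular tree, one snapshot of the infected nodes identifies the source with probability bounded away from zero, however long the message has traveled [5], [6]. Fanti, Kairouz, Oh, Ramchandran and Viswanath [1] showed that a designer can do far better. Their protocol, adaptive diffusion, infects about $(d-1)^{T/2}$ nodes of the $d$-regular tree by time $T$, and the probability of detection is about the reciprocal of that number.

The two processes differ in what travels with the message. Diffusion carries nothing. The fully distributed form of adaptive diffusion, called the Tree Protocol in [1], carries a direction bit and a level counter that grows without bound. The authors of [1] study what control packets reveal to spies. We ask how large the packets have to be. Could a few bits, combined with well-chosen random delays, replace the counter?

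**Adversary.** We use the snapshot adversary of [1]. It knows the protocol and the time $T$, and it sees which nodes are infected. It sees no headers or timestamps. It either names one node or outputs a list of suspects.

**Spreading model.** As in the Tree Protocol, each node receives the message once and forwards it once. What it does depends on its own randomness and on the header it received. Any information about the age or history of the message must be written in the header. The delay distributions and forwarding probabilities are otherwise arbitrary.

**Contributions.** We determine the optimal tradeoff between header size and anonymity, up to a constant in the exponent. With $m$ header values, the best probability of detection at time $T$ is $(m/dT)^{\Theta(m)}$. The lower bound comes from one estimator that works against every protocol. It shows that the counter in the Tree Protocol has the optimal number of bits, up to an additive constant.

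The protocols that attain this tradeoff are tuned to $T$. We then consider a fixed protocol with a finite alphabet. If such a protocol spreads faster than polynomially, its source is found with constant probability. If it spreads polynomially, the first header bit raises the optimal size of the anonymity set from about $T$ to about $T^2$, and further bits do not change the exponent.

| Header | Optimal size of the anonymity set at time $T$ |
|---|---|
| none, fixed protocol | exponent $1$ in $T$ |
| any fixed positive number of bits, fixed protocol | exponent $2$ in $T$ |
| $m$ values, protocol tuned to $T$ | $(dT/m)^{\Theta(m)}$ |
| $\log_2T+O(1)$ bits | $d^{\Theta(T)}$ |

The first two rows concern lists of suspects. The last two concern the reciprocal of the probability of detection.

**Related work.** Adaptive diffusion was introduced in [2], and was studied on irregular trees and against spies in [1], [3]. Rácz and Richey [4] proved limits on it when the adversary sees several independent spreads or when the message must cover a neighborhood of the source. Their converses apply to the adaptive diffusion family, whereas ours apply to every protocol with a given alphabet. The anonymity of gossip against curious nodes is studied in [12]. Memory lower bounds are known for broadcast in networks without identifiers [13], where the aim is termination and the source need not be hidden. We know of no earlier lower bound on the header size needed for source obfuscation.

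Shah and Zaman [5], [6] proved constant-probability detection for diffusion on regular and random trees. Confidence sets for the origin of a growing tree are constructed in [7]–[9], and for the start of a random walk in [11]. Theorem IV.1(a) extends constant-probability detection to every supercritical protocol with finitely many headers, with no irreducibility or moment assumption. In the other direction, Brandenberger, Devroye and Goh [10] showed that for many conditioned Galton–Watson trees on $n$ nodes, the root can be guessed only with probability of order $1/n$.

Our constructions use the classical idea of growing a size-biased tree along a spine [14]–[16], and Protocol 3 exploits the same rerooting symmetry as [10]. Our main estimator is a randomized form of heavy-path descent [17]. The tightness argument in Section VI-C is in the spirit of Dekking and Host [18].

**Organization.** Section II defines the model. Section III gives the tradeoff for protocols tuned to $T$, and Section IV treats fixed protocols. Section V lists open questions. All proofs are in Section VI.

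## II. Forwarding with headers

The contact network is the infinite $d$-regular tree, $d\ge3$, and time is discrete. A *protocol* consists of an alphabet $\Sigma$ of $m$ headers and, for each header, a transit law and a forwarding law. A copy of the message with header $a$, dispatched at time $s$, behaves as follows.

1. It arrives at time $s+D$, where $D\in\{1,2,\dots\}$ is drawn from the transit law of $a$. Its destination is infected from then on.
2. The destination draws, from the forwarding law of $a$, a holding time $H\in\{0,1,\dots\}$ and a list of at most $d-1$ headers. The holding time and the list may be dependent.
3. At time $s+D+H$, the destination dispatches one copy for each entry of the list. These go to distinct neighbors, chosen uniformly among those other than the sender.

All draws are independent. The source has its own forwarding law, with lists of length at most $d$. We regard it as a copy with a special header $*\notin\Sigma$, dispatched at time $0$ with $D=0$.

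Diffusion is the case $m=1$ with geometric transit times. The Tree Protocol has unit transit times, and by time $T$ it has used at most $2T$ headers. The virtual-source implementation in [1] is outside the model, because it repeatedly sends control messages through nodes that are already infected.

Let $G_T$ be the infected tree at time $T$, and let $N_T$ be its size. Estimators may be randomized and must commute with isomorphisms of $G_T$. We write $P_D(T)$ for the largest probability with which an estimator names the source. By symmetry, maximum likelihood with uniform tie-breaking attains it, so this is the probability of detection in [1]. A *list of size $K$* is an estimator that outputs at most $K$ nodes.

We identify each copy with its destination. The copies form a branching process rooted at the source, and we call the triple $(D,H,\text{list})$ the *life* of a copy. A copy in generation $g$ is dispatched no earlier than time $g-1$, and is infected no earlier than time $g$. The *branches* at a node of $G_T$ are the components left when that node is deleted.

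Let $Y(a,\tau)$ be the number of infected nodes in the subtree of a copy with header $a$, counted $\tau$ steps after its dispatch. It is nondecreasing in $\tau$. Since the message moves at most one hop per step,
$$
\max\{1,Y(a,\tau+1)\}\le d\max\{1,Y(a,\tau)\}\quad(a\in\Sigma),\qquad N_{t+1}\le(d+1)N_t. \tag{1}
$$

## III. Protocols tuned to the observation time

### A. Main result

Let $P^*(m,T)$ be the infimum of $P_D(T)$ over all protocols with $m$ headers. The protocol may depend on $T$.

**Theorem III.1.** *Let $d\ge3$ and $1\le m\le T$.*

*(a) Every protocol with $m$ headers satisfies*
$$P_D(T)\ge\Big(\frac{m}{dT}\Big)^{30m}.$$

*(b) If $m\ge4$, then*
$$P^*(m,T)\le\Big(\frac{m}{dT}\Big)^{m/48}.$$

(Proof in Sections VI-A and VI-B)

We have not optimized the constants. The following consequence answers the question about the counter.

**Corollary III.2.** *For every $\gamma>0$ there is a constant $C_\gamma$ such that a protocol with $P_D(T)\le(d-1)^{-\gamma T}$ needs at least $\log_2T-C_\gamma$ header bits.*

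Indeed, if $x=m/T\le1$, part (a) gives $30x\ln(d/x)\ge\gamma\ln(d-1)$. This implies $60x(1+\ln(1/x))\ge\gamma$, which bounds $x$ away from zero.

The Tree Protocol achieves $P_D(T)=O((d-1)^{-T/2})$ with $\log_2T+O(1)$ bits [1]. Thus, for fixed $d$, hiding among $N$ nodes in time $\Theta(\log N)$ takes $\log_2\log N+O(1)$ bits, and this many are necessary.

### B. A universal estimator

Part (a) is achieved by the following estimator, with $\delta=m/(2dT)$.

**Algorithm 1.**

1. Draw two independent uniform nodes of $G_T$. Start at a uniform node of the path that joins them.
2. With probability $1-\delta$, move to the unvisited neighbor in $G_T$ whose branch is largest, breaking ties uniformly. Stop if there is no such neighbor.
3. Otherwise, choose uniformly between stopping and moving to each unvisited neighbor in $G_T$.
4. Repeat steps 2 and 3 until the walk stops, and output the final node.

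To see why it works, consider the subtrees that hang off a path leading away from the source. Among those whose roots received the same header, the one nearest the source has had the most time to grow. It therefore has a reasonable chance of being the largest. When this happens for every header, the largest branch points toward the source at all but $m$ interior nodes of the path, and the walk needs only about $m$ lucky guesses.

The difficulty is that the adversary must first find the far end of such a path. Selecting a path by the sizes of its subtrees biases those sizes. Most of the proof deals with this bias.

### C. Two protocols

Both protocols have unit transit times and no holding. The first is the Tree Protocol of [1], stopped at level $k$.

**Protocol 1 (stopped tree, $2k$ headers).** The source sends $\uparrow_1$ to one neighbor. A node that receives $\uparrow_j$ sends $\downarrow_{j-1}$ to $d-2$ neighbors and, if $j<k$, sends $\uparrow_{j+1}$ to the remaining one. A node that receives $\downarrow_j$ sends $\downarrow_{j-1}$ to $d-1$ neighbors if $j\ge1$, and sends nothing if $j=0$.

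This gains only a factor $d-1$ per level. When $m$ is much smaller than $T$, one can gain a power of $T/m$ per level by stretching each level into a path of geometric length.

**Protocol 2 (iterated comb, $3k+1$ headers).** Fix $p\in(0,1)$. The headers are $A_j,B_j$ for $1\le j\le k$, and $\downarrow_j$ for $0\le j\le k$. The source sends $A_1$ to one neighbor.

- On receiving $A_j$, send $\downarrow_j$ with probability $p$. On receiving $B_j$, send $\downarrow_{j-1}$.
- In both cases, independently, also send $B_j$ with probability $p$. Otherwise send $A_{j+1}$ if $j<k$.
- On receiving $\downarrow_j$ with $j\ge1$, send $\downarrow_{j-1}$, and with probability $p$ also send $\downarrow_j$. On receiving $\downarrow_0$, do nothing.

The result is a path whose nodes carry paths, whose nodes carry paths, and so on for $k$ levels. Given this tree, the source is uniform among the nodes of the bottom level.

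## IV. Fixed protocols

### A. Main result

In Protocol 2 we will let $p$ approach $1$ as $T$ grows. Without such tuning, the picture changes.

**Theorem IV.1.** *Fix a protocol with $m<\infty$ headers. There are constants $c,C>0$, depending on the protocol, for which the following hold.*

*(a) Either $\mathbb E N_T=O(T^m)$, or $P_D(T)\ge c$ for all $T$.*

*(b) If $\mathbb E\log(D+H)<\infty$ for every header, then for every $T\ge1$ some list of size $CT^2$ contains the source with probability at least $c$.*

*(c) If $m=1$, then for every $T\ge1$ some list of size $CT$ contains the source with probability at least $c$.*

(Proof in Section VI-C)

With $m$ headers the infection can have size of order $T^m$, so part (b) is not a bound on the size of the infection. It says that all but $O(T^2)$ of the infected nodes can be ruled out. The source sits at the end of a long path with large subtrees hanging from it, and few other nodes do.

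The proofs of Theorems III.1(a) and IV.1 use only the branching structure and the upper bound on degrees. They therefore also apply to the bounded-degree Galton–Watson networks of [1], with probabilities averaged over the network. One simply makes the degree of a node part of its life.

### B. One bit attains the barrier

Fix $\alpha\in(0,1)$. Call a transit time *slow* if $\mathbb P(D>x)=(x+1)^{-\alpha}$ for all integers $x\ge0$. Slow times have a finite logarithmic moment.

**Protocol 3 (one bit).** Copies with header $1$ are slow, copies with header $0$ take one step, and there is no holding. The source sends $1$ to one neighbor. A node that receives $1$ sends $1$ to one neighbor and $0$ to another. A node that receives $0$ sends $0$ to two neighbors with probability $1/2$, and otherwise sends nothing.

**Protocol 4 (no header).** All copies are slow, and there is no holding. The source sends to two neighbors, and every other infected node forwards to one.

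**Theorem IV.2.** *Let $T\to\infty$.*

*(a) Under Protocol 3, $N_T/T^{2\alpha}$ is tight, and every list of size $o(T^{2\alpha})$ contains the source with probability tending to $0$.*

*(b) Under Protocol 4, $N_T/T^{\alpha}$ is tight, and every list of size $o(T^{\alpha})$ contains the source with probability tending to $0$.*

(Proof in Section VI-D)

In both cases the adversary must suspect a number of nodes comparable to the whole infection. Since $\alpha$ can be arbitrarily close to $1$, the exponents in Theorem IV.1(b) and (c) are optimal. Theorem IV.2 describes typical runs. It does not assert that $P_D(T)=O(T^{-2\alpha})$, since $P_D(T)$ also counts rare runs in which the message stalls at once.

## V. Future directions

Theorem III.1 leaves open the leading constant in the exponent. For fixed protocols, it would be interesting to find the best decay rate of $P_D(T)$ itself, and to remove the moment condition from Theorem IV.1(b).

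Our proof of Theorem III.1(a) uses the fact that the transit times of different copies are independent given their headers. We do not know whether the same bound holds when a node may correlate these times arbitrarily. Another natural extension gives the nodes a shared clock but keeps the starting time of the message secret.

## VI. Proofs

### A. Proof of Theorem III.1(a)

Put $R=dT/m\ge d\ge3$, so that $\delta=1/(2R)\ge R^{-2}$. We will use
$$(1-\delta)^{dT}\ge e^{-2\delta dT}=e^{-m}\ge R^{-m}. \tag{2}$$

Let $y(a,\tau)$ be the least integer $y\ge0$ such that $\mathbb P(Y(a,\tau)>y)\le\delta$. It is nondecreasing in $\tau$, and
$$\mathbb P\big(Y(a,\tau)\ge y(a,\tau)\big)>\delta. \tag{3}$$

Consider a copy $z$ with header $a$ and dispatch time $s$. Write $\tau_z=T-s$, and call $y(z)=y(a,\tau_z)$ the *value* of $z$. The value is determined by the lives of the strict ancestors of $z$. The source has positive value, and only finitely many copies do. Let $Y_z$ be the number of nodes in the subtree of $z$ that are infected at time $T$.

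For an integer $\theta\ge1$, call $x$ a *$\theta$-fork* if $Y_x\le d\theta$ and at least $\theta^2/(2(T+1))$ ordered pairs of infected nodes have last common ancestor $x$. A pair may repeat a node, and a node counts as its own ancestor. This property depends only on the subtree of $x$.

**Lemma VI.1.** *If $Y_z\ge\theta$, then the subtree of $z$ contains a $\theta$-fork.*

*Proof.* Take a deepest node $z'$ of the subtree with $Y_{z'}\ge\theta$. Then $Y_{z'}\le1+d(\theta-1)\le d\theta$.

Starting at $z'$, repeatedly move to an infected child with the largest subtree. Let $s_0,\dots,s_k$ be the subtree sizes encountered, so that $k\le T$, and put $s_{k+1}=0$. The number of pairs whose last common ancestor is the $j$th node is $s_j^2$ minus the sum of the squared sizes of its child subtrees. This is at least
$$s_j^2-s_js_{j+1}\ge\tfrac12(s_j^2-s_{j+1}^2).$$
These lower bounds sum to $s_0^2/2\ge\theta^2/2$, so one of the nodes is a $\theta$-fork. ∎

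The *side copies* of a descending path are the children of its nodes, other than its last node, that are not on the path. A *trail from $z$* is a sequence $(z_0,\dots,z_l;x)$ with $z_0=z$ and $l\ge0$ that has the following properties, where $\theta=y(z_l)$:

- Each $z_{i+1}$ is a strict descendant of $z_i$, and $y(z_{i+1})>y(z_i)$.
- The node $x$ is a $\theta$-fork in the subtree of $z_l$.
- Every side copy of the path from $z$ to $x$ has value at most $\theta$.

Define the *rank* of a copy by
$$r(z)=\#\{b\in\Sigma:\ y(b,\tau_z)>y(z)\}\le m.$$
Suppose that $z'$ is a descendant of $z$ with larger value. Since $\tau_{z'}\le\tau_z$, every header counted in $r(z')$ is counted in $r(z)$. The header of $z'$ is counted in $r(z)$ but not in $r(z')$. Hence $r(z')<r(z)$. In particular, every trail has $l\le m$.

**Lemma VI.2.** *Given the header and dispatch time of a copy $z$ with $y(z)\ge1$, the expected number of trails from $z$ is at least $\delta^{r(z)+1}$.*

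*Proof.* We use induction on the rank. Let $A$ count the trails from $z$ with $l=0$. Let $B$ count the descendants $z_1$ with $y(z_1)>y(z)$ for which all side copies of the path from $z$ to $z_1$ have value at most $y(z_1)$.

We claim that $A+B\ge1$ whenever $Y_z\ge y(z)$. If some descendant has value greater than $y(z)$, then a descendant of maximum value is counted in $B$. If none does, Lemma VI.1 supplies a trail counted in $A$. By (3), $\mathbb E(A+B)\ge\delta$.

Whether $z_1$ is counted in $B$ depends only on the lives of its strict ancestors. If it is counted, then prefixing $z$ to any trail from $z_1$ gives a trail from $z$. Since $r(z_1)+1\le r(z)$, the branching property and the induction hypothesis show that the expected number of trails from $z$ is at least
$$\mathbb EA+\delta^{r(z)}\,\mathbb EB\ge\delta^{r(z)+1}.$$
When $r(z)=0$ we have $B=0$, so the same argument gives the base case. ∎

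Now consider a trail from the source, with path $x_0,\dots,x_n=x$. Here $n\le T$, because a fork is infected. For each header that occurs among the side copies, call the side copy with that header attached nearest the source its *leader*. Ties are broken by position in the list. Call the trail *good* if
$$Y_w\le Y_{w'}\le\theta$$
for every side copy $w$, where $w'$ is the leader with the same header.

**Lemma VI.3.** *The expected number of good trails from the source is at least $R^{-7m}$.*

*Proof.* Fix the addresses of $z_0,\dots,z_l,x$ in the genealogy. Whether they form a trail is determined by the lives of the strict ancestors of $x$ and by the subtree of $x$. Given these data, the subtrees of the side copies are independent and have their unconditioned laws.

Suppose that $n_b\ge1$ side copies have header $b$. Let $F_1,\dots,F_{n_b}$ be the distribution functions of their subtree sizes, with $F_1$ belonging to the leader. The leader is dispatched no later than the others, so $F_i\ge F_1$ for all $i$. Its value is at most $\theta$, so $F_1(\theta)\ge1-\delta$. The requirement for header $b$ therefore holds with probability at least
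$$\sum_{u=0}^{\theta}\big(F_1(u)-F_1(u-1)\big)F_1(u)^{n_b-1}\ \ge\ \frac{F_1(\theta)^{n_b}}{n_b}\ \ge\ \frac{(1-\delta)^{n_b}}{n_b}.$$

We have $\sum_bn_b\le dT$. By the arithmetic-geometric mean inequality, $\prod_{b\in\Sigma}(1+n_b)\le(1+R)^m\le R^{2m}$. Together with (2), this shows that the trail is good with conditional probability at least $R^{-3m}$.

By Lemma VI.2, the expected number of trails from the source is at least $\delta^{m+1}\ge R^{-4m}$. ∎

It remains to analyze Algorithm 1 on a realization that contains a good trail ending at $x$.

**Finding the fork.** The tree $G_T$ consists of $x_0,\dots,x_{n-1}$, at most $(d-1)n$ side subtrees, and the subtree of $x$. Hence $N_T\le d\theta(T+1)$. Every path in $G_T$ has at most $2T+1$ nodes. The algorithm thus starts at $x$ with probability at least
$$\frac{\theta^2}{2(T+1)}\cdot\frac1{d^2\theta^2(T+1)^2}\cdot\frac1{2T+1}\ \ge\ \frac1{4d^2(T+1)^4}\ \ge\ R^{-8m}.$$
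The last step uses $4d^2\le R^4$ and $T+1\le mR\le R^m$.

**Walking to the source.** Suppose that the walk has reached $x_j$ from $x_{j+1}$, that $0<j<n$, and that no leader is attached at $x_j$. Every side copy at $x_j$ then has its leader attached at some $x_i$ with $i<j$. The branch through $x_{j-1}$ contains the subtree of that leader and also $x_0$. It is therefore strictly larger than every side subtree at $x_j$, and step 2 moves correctly.

At most $m+2$ nodes of the path are not covered by this argument. At each of them, step 3 takes the correct action with probability at least $\delta/(d+1)\ge R^{-4}$. So the walk from $x$ stops at the source with probability at least
$$(1-\delta)^TR^{-4(m+2)}\ge R^{-13m}.$$

**Conclusion.** A trail that ends at $x$ is determined by choosing at most $m$ of the nodes $x_1,\dots,x_n$. So at most $\sum_{l\le m}\binom Tl\le(eT/m)^m\le R^m$ trails end at any one node. The events that the algorithm starts at different nodes are disjoint. Given the realization, its success probability is therefore at least $R^{-m}R^{-8m}R^{-13m}$ times the number of good trails. Lemma VI.3 now gives $P_D(T)\ge R^{-29m}$. ∎

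### B. Proof of Theorem III.1(b)

**Stopped tree.** Run Protocol 1 with $k=\lfloor m/2\rfloor$. By time $2k\le T$, it has produced a complete $(d-1)$-ary tree of depth $k$ with the source at a leaf. All leaves are equivalent under automorphisms, so
$$P^*(m,T)\le(d-1)^{-\lfloor m/2\rfloor}\le d^{-m/5}. \tag{4}$$
If $T<900m$, then $dT/m\le900d\le d^8$, and (4) proves the claim. Assume from now on that $T\ge900m$.

**Iterated comb.** Run Protocol 2 with
$$k=\lfloor(m-1)/3\rfloor\ge m/6,\qquad L=\sqrt{T/k}\ge30,\qquad p=1-1/L.$$

Let $Q$ be the law of the following finite random tree. The root has level $k$. A node of level $j\ge1$ has one child of level $j-1$ and, with probability $p$, also a child of level $j$. Nodes of level $0$ have no children.

Let the protocol run to completion. Give the source level $0$, and give every other node the subscript of its header as its level. Root the result at the last node that received an $A$ or $B$ header. This yields a tree $\mathsf t$ of the form just described, with a distinguished node $v$ of level $0$, namely the source.

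Compare the probability of the outcome $(\mathsf t,v)$ with $Q(\mathsf t)$. Subtrees off the path from the root to $v$ have the same probabilities in both. Suppose that this path has $n_j\ge1$ nodes of level $j$.

- Under $Q$, the upper $n_j-1$ of these nodes each have a child of level $j$, which contributes $p^{n_j-1}$. The protocol contributes the same factor by sending $B_j$ that many times.
- The lowest of these nodes has a child of level $j$ with probability $p$ in both constructions.
- The protocol contributes one additional factor $1-p$, when it stops sending $B_j$.

Consequently
$$\mathbb P(\mathsf t,v)=(1-p)^kQ(\mathsf t)=L^{-k}Q(\mathsf t).$$
An estimator that is given $\mathsf t$, with its root and levels, therefore succeeds with probability at most $\sum_{\mathsf t}L^{-k}Q(\mathsf t)=L^{-k}$.

**Finishing by time $T$.** The spread is complete at time $T$ unless generation $T+1$ is nonempty. Along any line of descent, the header either repeats or advances in the order
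$$A_1,B_1,\dots,A_k,B_k,\downarrow_k,\dots,\downarrow_0.$$
There are at most $3k$ advances, each with at most three choices. The expected number of children with a given header is at most $p$ for a repetition and at most $1$ for an advance. Since $p\ge1/2$, the expected size of generation $T+1$ is at most
$$\sum_{i\le3k}\binom Ti3^ip^{T-i}\ \le\ e^{-T/L}\,6^{3k}\Big(\frac{eT}{3k}\Big)^{3k}=\big((2e)^3L^6e^{-L}\big)^k\ \le\ L^{-k}.$$
The last inequality holds because $L\ge30$. Hence
$$P^*(m,T)\le2L^{-k}\le L^{-k/2}=(k/T)^{k/4}\le(m/T)^{m/24}.$$
The geometric mean of this bound and (4) is at most $(m/dT)^{m/48}$. ∎

### C. Proof of Theorem IV.1

Constants in this section may depend on the protocol. Since $N_T\le(d+1)^T$, it suffices to treat large $T$. Discard all headers that occur with probability zero.

Let $M_{ab}$ be the expected number of children with header $b$ of a copy with header $a$. Draw an arc $a\to b$ when $M_{ab}>0$. A *class* is a strongly connected component of this graph. It is *subcritical*, *critical* or *supercritical* according as its block of $M$ has spectral radius below, equal to or above $1$.

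When no class is supercritical, define the *level* $\lambda(a)\le m$ as the largest number of critical classes met by a directed path from $a$, including the class of $a$. Let $Z_r(a)$ be the number of copies in generations $0,\dots,r-1$ of the subtree of a copy with header $a$, regardless of their arrival times.

**Lemma VI.4.** *Suppose that no class is supercritical.*

*(i) $\mathbb EZ_r(a)=\Theta(r^{\lambda(a)})$.*

*(ii) If $\lambda(a)\le h$, then the expected number of these copies with level at least $h-1$ is $O(r^2)$.*

*(iii) $\mathbb EZ_r(a)^2=O(r^{3m})$.*

*Proof.* Let $M_S$ be the block of a class $S$. By Perron–Frobenius theory, for large $r$ the entries of $\sum_{n<r}M_S^n$ are $\Theta(r)$ if $S$ is critical and $\Theta(1)$ if $S$ is subcritical.

Group lines of descent by the sequence of classes they visit. A feasible sequence with $i$ critical classes contributes $\Theta(r^i)$. For the upper bound, allow $r$ generations in each class, and for the lower bound allow $\lfloor r/m\rfloor$. This proves (i).

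A line counted in (ii) meets at most one critical class before its last class, so it has $i\le2$.

For (iii), group pairs of copies by their last common ancestor. The expected number of ancestors is $O(r^m)$. Each contributes $O(r^{2m})$ pairs in expectation, since it has at most $d$ independent child subtrees. ∎

#### 1) Proof of parts (a) and (c)

If no class is supercritical, Lemma VI.4 gives $\mathbb EN_T=O(T^m)$. Suppose instead that a supercritical class exists, and call the headers in such classes *fertile*. We show that the source is close to a node with three branches of size comparable to $N_T$.

**Step 1: replication.** There are $\kappa,c_1,s_0>0$ with the following property. For every fertile $a$ and every $s\ge s_0$, with probability at least $c_1$, a copy with header $a$ has at least $e^{\kappa s}$ descendants that have header $a$, belong to one prescribed generation, and are dispatched within $s$ steps of its own dispatch.

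To see this, choose $g$ with $(M^g)_{aa}>1$. Choose $\Lambda$ so that the expected number $\nu$ of generation-$g$ descendants with header $a$ dispatched within $\Lambda$ steps still exceeds $1$. Iterating gives an embedded Galton–Watson process with bounded offspring and mean $\nu$. By the Paley–Zygmund inequality, its $n$th generation has at least $\nu^n/2$ members with probability bounded below. Take $n=\lfloor s/\Lambda\rfloor$.

**Step 2: choosing the scale.** Let $\theta$ be the largest integer such that
$$\mathbb P(Y(a,T)\ge\theta)\ge c_1/2$$
for some fertile $a$. The parents of the copies in Step 1 are infected, so $\theta\ge e^{\kappa T}/d$. We claim that for every fertile $a$ and every $s\ge s_0$,
$$\mathbb E\min\{Y(a,T-s),\theta\}\le8\theta e^{-\kappa s}. \tag{5}$$

Suppose not. On the event in Step 1, $Y(a,T)$ dominates a sum of at least $e^{\kappa s}$ independent copies of $\min\{Y(a,T-s),\theta\}$. This sum has mean $\mu>8\theta$ and variance at most $\theta\mu$. By Chebyshev's inequality, it is at least $4\theta$ with probability at least $1/2$. This contradicts the maximality of $\theta$.

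**Step 3: the snapshot has size $O(\theta)$.** Call a copy *early* if none of its strict ancestors has a fertile header. Apply Lemma VI.4 to the process restricted to nonfertile headers. It shows that the expected number of early copies dispatched by time $s$ is $O((s+1)^m)$.

Every infected node is early or descends from an early copy with a fertile header. So for $u\ge s_0$, (5) gives
$$\mathbb E\min\{N_{T-u},\theta\}\le O(T^m)+O(\theta)\sum_{s\ge0}(s+1)^me^{-\kappa(s+u)}.$$
By (1), Markov's inequality and the exponential growth of $\theta$,
$$\mathbb P\big(N_T\ge(d+1)^u\theta\big)\le O(e^{-\kappa u})+o(1)\qquad(T\to\infty). \tag{6}$$

**Step 4: three large branches.** Let $a$ be a fertile header that attains $\theta$. By Step 1, there are constants $t_1,c_2>0$ such that, with probability at least $c_2$, three copies with header $a$ in one prescribed generation are dispatched by time $t_1$.

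Put $L=\theta d^{-t_1}$, which exceeds $1$ for large $T$. By (1), each of the three subtrees independently has at least $L$ infected nodes at time $T$ with probability at least $c_1/2$. Thus, with probability at least $c_3=c_2(c_1/2)^3$, some node within distance $t_1+1$ of the source has three branches of size at least $L$.

Choose a large constant $u$ in (6). With probability at least $c_3/2$, we then also have $N_T\le KL$, where $K=(d+1)^ud^{t_1}$.

At most $N_T/L$ nodes have three branches of size at least $L$. To see this, root $G_T$ anywhere and keep the nodes whose subtrees have size at least $L$. The resulting tree has at most $N_T/L$ leaves, and every node in question has at least two children in it.

The adversary guesses uniformly among the nodes within distance $t_1+1$ of a node with three such branches. It succeeds with probability bounded away from zero, which proves (a).

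For (c), let $m=1$. Either a single guess succeeds with constant probability, or $\mathbb EN_T=O(T)$. In the second case, by Markov's inequality, the adversary can list all of $G_T$ with probability at least $1/2$. ∎

#### 2) Proof of part (b)

By the proof of (a), we may assume that no class is supercritical. A class is *final* if every copy with a header in that class almost surely has exactly one child with a header in that class. Final classes are critical.

We use Sevastyanov's theorem [19, Ch. II, Thm. 10.1]: a finite-type Galton–Watson process whose mean matrix has spectral radius at most $1$, and which has no final class, dies out almost surely.

**Step 1: conditioning on the beginning of the spread.** Stop the genealogy at every copy whose header lies in a final class, and call the stopped copies *seeds*. By Sevastyanov's theorem, the stopped genealogy is finite almost surely. Fix one outcome of positive probability, including its delays, and condition on it. This costs only a constant factor in probability. Call the fixed finite tree, seeds included, the *core*.

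If there are no seeds, then $N_T$ is bounded and we are done. Otherwise, let $h$ be the largest level of a seed. If $h\le2$, then $\mathbb EN_T=O(T^2)$, and the adversary can list all of $G_T$ with probability at least $1/2$. We therefore assume $h\ge3$.

Call a copy *low* if it is outside the core and has level at most $h-2$. Children of low copies are low. By Lemma VI.4(ii), the expected number of copies in generations up to $T$ that are not low is $O(T^2)$.

**Step 2: a test that the source passes.** Choose a seed of level $h$, and let $S$ be its class. Its descendants with headers in $S$ form an infinite ray. Extend this ray back to the source, obtaining $x_0,x_1,\dots$.

There is an arc from $S$ to a header $b$ of level $h-1$. Beyond the seed, the headers on the ray form an irreducible finite Markov chain. Hence a positive limiting fraction of the nodes on the ray have a child with header $b$, and these children start independent subtrees.

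Let $W_j$ count the copies of the complete genealogy within distance $r$ of $\{x_0,\dots,x_j\}$. By the strong law of large numbers and Lemma VI.4(i),
$$\liminf_{j\to\infty}W_j/j\ge c_4r^{h-1}\quad\text{almost surely},$$
where $c_4>0$ does not depend on $r$.

Let $\mu\ge1$ be the maximum of $\mathbb EZ_r(a)$ over headers of level at most $h-2$. Then $\mu=O(r^{h-2})$. Fix $r$ so large that $c_4r^{h-1}>4d\mu$. Next fix $j_0\ge d^r$ such that, with probability at least $3/4$, we have $W_j\ge4d\mu j$ for all $j\ge j_0$. Put
$$\gamma=d^{-2r},\qquad k=\lceil(3m+1)\gamma^{-1}\ln T\rceil.$$

Call $u\in G_T$ a *suspect* if $G_T$ contains a path $u=u_0,\dots,u_k$ such that, for every $j_0\le j\le k$, at least $4d\mu j$ infected nodes lie within distance $r$ of $\{u_0,\dots,u_j\}$.

The copies counted by $W_k$ number at most $(k+1)d^{r+1}$. They have depth at most $k+r$ and form a set closed under taking ancestors. All of them are infected by time $T$ if each has $D+H\le T/(k+r+1)$.

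Whether a copy belongs to this set is determined by the lives of its strict ancestors. The delays in the core are fixed. So for large $T$, the probability that some copy in the set violates this bound is at most
$$(k+1)d^{r+1}\max_{a\in\Sigma}\mathbb P_a\Big(D+H>\frac T{k+r+1}\Big).$$
This tends to zero, because $k=O(\log T)$ and the moment condition gives $\mathbb P_a(D+H>x)=o(1/\log x)$. For large $T$, the source is therefore a suspect with probability at least $1/2$.

**Step 3: few low copies pass.** Let $z$ be a low copy whose parent is not low. Consider a suspect $u$ that lies $n\ge j_0$ generations below $z$, and put $j=\min\{n,k\}$. The path $u_0,\dots,u_j$ stays in the subtree of $z$, within $2n$ generations of $z$. Its $r$-neighborhood in the complete genealogy has at least $4d\mu j$ nodes.

Fix the addresses of the two ends of such a path. Condition on the lives of its nodes and their ancestors. The $r$-neighborhood then consists of three parts:

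- the $j+1$ nodes of the path;
- at most $d^r$ nodes reached through the parent of its highest node;
- the first $r$ generations of at most $(d-1)(j+1)$ independent subtrees with low roots.

Each of the last contributions lies in $[0,d^r]$ and has mean at most $\mu$. After replacing the second part by its upper bound, the total has mean at most
$$d(j+1)\mu+d^r\le3d\mu j.$$
By Hoeffding's inequality, it reaches $4d\mu j$ with probability at most $e^{-\gamma j}$.

By Lemma VI.4(iii), the expected number of choices for the two ends is $O(n^{3m})$. The expected number of suspects in the subtree of $z$ is thus at most
$$O(1)+\sum_{n=j_0}^TO(n^{3m})\,e^{-\gamma\min\{n,k\}}=O(1).$$

**Step 4: conclusion.** By Step 1, the expected number of such copies $z$ in generations up to $T$ is $O(T^2)$. The same is true of the copies that are not low. Hence the expected number of suspects is $O(T^2)$.

For a suitable $C$, there are at most $CT^2$ suspects with probability at least $3/4$. The adversary outputs the suspects if there are at most $CT^2$ of them, and outputs nothing otherwise. Conditionally on the core, this list contains the source with probability at least $1/4$. ∎

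### D. Proof of Theorem IV.2

Let $S_j$ be the sum of $j$ independent slow transit times, and let $J=\max\{j:S_j\le T\}$. We use the following facts.

- By the renewal limit theorems for infinite mean [20, Secs. XI.5 and XIV.3], $J/T^\alpha$ and $(T-S_J)/T$ each converge in law to a random variable with values in $(0,\infty)$.
- A critical Galton–Watson tree with finite positive variance has height at least $n$ with probability $O(1/n)$, and size at least $n$ with probability $O(n^{-1/2})$ [19, Ch. I].

Also, for every $j$ and every $\epsilon>0$,
$$\mathbb P(J=j,\ T-S_J\ge\epsilon T)\le\mathbb P(S_{j+1}-S_j>\epsilon T)\le(\epsilon T)^{-\alpha}. \tag{7}$$

**Part (a).** Let $x_0$ be the source, and let $x_j$ be the $j$th node to receive header $1$, at time $S_j$. Each $x_j$ with $j\ge1$ starts a tree $\mathcal B_j$ of copies with header $0$. These are independent critical binary Galton–Watson trees, independent of the times $S_j$. Since
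$$N_T\le1+J+\sum_{j\le J}|\mathcal B_j|,$$
the two facts above show that $N_T/T^{2\alpha}$ is tight.

Let $E$ be the event that
$$\epsilon T^\alpha+1\le J\le T^\alpha/\epsilon,\qquad T-S_J\ge\epsilon T,$$
and that $\mathcal B_1,\dots,\mathcal B_J$ all have height at most $\epsilon T-1$. Given the first condition, the last fails with probability $O(T^{\alpha-1}/\epsilon^2)$. Hence
$$\lim_{\epsilon\to0}\limsup_{T\to\infty}\mathbb P(E^c)=0.$$

For $J\ge1$, let $\mathcal B$ be the tree formed by $x_0,\dots,x_{J-1}$ and $\mathcal B_1,\dots,\mathcal B_{J-1}$, rooted at $x_{J-1}$. Every node of $\mathcal B$ has zero or two children, and the source is a leaf at depth $J-1$. Order each pair of children by a fair coin.

On $E$, all of $\mathcal B_1,\dots,\mathcal B_J$ are completely infected by time $T$. The snapshot then consists of $x_J$ joined to the roots of $\mathcal B$ and $\mathcal B_J$. Give both trees to the adversary. The second is independent of the first, of the position of the source and of the transit times.

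The Galton–Watson probability of an ordered binary tree $\mathsf b$ is $Q(\mathsf b)=2^{-|\mathsf b|}$. Let $v$ be a leaf of $\mathsf b$ at depth $n$. The $n$ ordering coins on the path to $v$, together with the $n$ subtrees off that path, contribute $2^{-(|\mathsf b|-1)}$. Therefore, by (7),
$$
\begin{aligned}
\mathbb P(\mathcal B=\mathsf b,\ \text{source}=v,\ T-S_J\ge\epsilon T)
&=2Q(\mathsf b)\,\mathbb P(J=n+1,\ T-S_J\ge\epsilon T)\\
&\le2Q(\mathsf b)(\epsilon T)^{-\alpha}.
\end{aligned}
$$

On $E$, the height of $\mathcal B$ is at least $\epsilon T^\alpha$. Summing over $\mathsf b$ and over the listed nodes, we find that a list of size $K$ contains the source with probability at most
$$\mathbb P(E^c)+2K(\epsilon T)^{-\alpha}\,Q(\text{height}\ge\epsilon T^\alpha)=\mathbb P(E^c)+O\Big(\frac K{\epsilon^2T^{2\alpha}}\Big).$$
For $K=o(T^{2\alpha})$, let $T\to\infty$ and then $\epsilon\to0$.

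**Part (b).** The snapshot is a path with $J+J'+1$ nodes, where $J$ and $J'$ are independent renewal counts as above. This gives tightness.

Let $E'$ be the event that both counts are at most $T^\alpha/\epsilon$ and both last renewals occur by time $T-\epsilon T$. Again $\lim_{\epsilon\to0}\limsup_T\mathbb P(E'^c)=0$.

By (7), each pair $(J,J')=(i,j)$ occurs together with $E'$ with probability at most $(\epsilon T)^{-2\alpha}$. On $E'$, the length of the path takes at most $2T^\alpha/\epsilon+1$ values, and for each length a list of size $K$ covers at most $K$ positions. The list therefore succeeds with probability at most
$$\mathbb P(E'^c)+K\,(2T^\alpha/\epsilon+1)\,(\epsilon T)^{-2\alpha}.$$
For $K=o(T^\alpha)$, let $T\to\infty$ and then $\epsilon\to0$. ∎
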